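# Short Proofs of Soundness and Completeness for RRT with Wasserstein Ambiguity Tubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gracia, Ho, Laurenti and Lahijanian introduced a tree planner for stabilized linear systems with bounded i.i.d. disturbances of unknown law. We give short proofs of its two guarantees. The first is that, with a prescribed confidence, every returned plan meets the chance constraints. Two constants in the learned radii need adjusting for this when the data are not centered. The second is that the RRT version of the planner almost surely returns a plan, provided that some plan in the sampling region is valid for one Wasserstein ball containing the whole learned tube. This uses lower semicontinuity of the distances to the obstacle set. The original proof uses their continuity, and we show that the condition cannot be dropped. Our completeness argument is deterministic: the planner stops on every dense sequence of state–control samples. It needs no chain of balls, per-step success probability or tail estimate.

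## I. Introduction

A motion planner for an uncertain robot should be sound, so that its plans can be trusted, and complete, so that it finds a plan when a suitable one exists. Both properties become harder to establish when the disturbance law is known only through data. This paper shows that, for linear systems, both have short proofs.

The WDR planner of Gracia et al. [1] learns a sequence of Wasserstein balls, called an ambiguity tube, for the tracking error. It then grows a tree of reference states that are safe for every law in the tube. The main result of [1] is that this planner is sound and probabilistically complete [1, Thms. 3 and 4]. Soundness rests on a chain of convolution inequalities. Completeness adapts the analysis of the rapidly-exploring random tree (RRT) in [2], [3]: it surrounds a valid plan by balls with tuned radii, bounds the probability of advancing from each ball to the next, and applies a binomial tail estimate.

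In this work, we replace that analysis by a limit. Suppose the tree comes arbitrarily close to a state $\bar x_t$ of the valid plan, and take samples converging to $(\bar x_t,\bar u_t)$. Their nearest nodes converge to $\bar x_t$, so the children of those nodes converge to $\bar x_{t+1}$. Induction carries the tree to the goal. Randomness is needed only to make the samples dense.

The contributions are as follows.

- A proof of completeness that holds for every dense sample sequence, under the feasibility hypothesis of [1] and a weaker form of the continuity used there (Theorem 3). It also covers the bandit checker, which [1] treats in a remark.
- A proof of soundness in which the propagation of ambiguity is a single coupling (Theorems 1 and 2). Remark 2 gives the two adjustments for uncentered data.
- The same guarantees for lower-dimensional tubes, with a corrected lazy threshold and with tube containment required at all times (Corollary 1).

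No result of [1] is used in our proofs.

### A. Related Work

Completeness of kinodynamic RRT was argued in [4] through attraction sequences. It was proved in [2], and the correction [3] introduced balls of increasing radii. Covering balls also drive the analyses in [5], [6], while [7] obtains completeness by reduction to kinodynamic RRT. The recent planner of [8] treats nonlinear systems by relearning ambiguity sets during the search, so its guarantees concern a different algorithm. We keep two ideas from this literature: induction along a reference plan, and the triangle inequality for nearest neighbors that underlies [2, Lemma 4].

Viewing an RRT as a tree driven by a dense sequence is due to LaValle [9, Sec. 5.5]. For differential constraints, [9, Sec. 14.4.3] sketches resolution completeness for a modified planner that records the motion primitives tried at each node and refines them over time. A topological approach to the existence of resolution complete planners appears in [10], and [11], [12] give deterministic guarantees for other planners. We apply density to the joint state–control samples, which requires no change to the planner. We have not seen this argument elsewhere.

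The remaining tools are known. The formula for worst-case probabilities comes from [13], [14], and we include a proof. Its stability under limits is an instance of Berge's maximum theorem [15]. Reversing the order of the noise is the backward iteration surveyed in [16]. The concentration step follows [1] and uses the bound of [17].

## II. Preliminaries

### A. Basic Notation

Vectors carry the Euclidean norm and matrices the operator norm. All sets are Borel, $\operatorname{dist}(x,\emptyset)=\infty$, and $0\cdot\infty=0$. A distribution is *discrete* if its support is finite. We write $\mathcal M_q(P)=(\int\|x\|^q\,dP)^{1/q}$.

For laws $P,Q$ on $\mathbb R^n$ with finite first moments, $\mathcal W(P,Q)$ is the minimum of $\mathbb E\|\boldsymbol x-\boldsymbol y\|$ over couplings with $\boldsymbol x\sim P$ and $\boldsymbol y\sim Q$. The minimum is attained [18, Thm. 4.1]. The closed $\mathcal W$-ball is denoted by $\mathbb B(\widehat P,\varepsilon)$. The *risk* of a set $C$ under a family $\mathcal P$ of laws is
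$$\rho(\mathcal P,C):=\sup_{P\in\mathcal P}P(C).$$

We quote two results. As in [1], they serve only to calibrate the radii.

**(F1)** (McDiarmid [19]) Let $F$ be a function of $N$ independent variables that changes by at most $c/N$ when one variable is changed. Then each of $F-\mathbb EF$ and $\mathbb EF-F$ exceeds $c\sqrt{\log(1/\beta)/(2N)}$ with probability at most $\beta$.

**(F2)** (Fournier [17, Thm. 1]) Let $q>2$ if $n\le2$, and $q>n/(n-1)$ if $n\ge3$. There are explicit constants $c_{n,q,N}>0$, tending to $0$ as $N\to\infty$, such that the empirical law $\widehat P$ of $N$ i.i.d. samples from any $P$ on $\mathbb R^n$ satisfies $\mathbb E\,\mathcal W(P,\widehat P)\le c_{n,q,N}\,\mathcal M_q(P)$.

### B. Kinodynamic Sampling-based Planners

The planner works with the reference dynamics
$$\bar x_{t+1}=A\bar x_t+B\bar u_t \tag{1}$$
from a fixed root $\bar x_0$. A *plan* is a sequence $((\bar u_t,\bar x_t))_{t=0}^T$ obeying (1).

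Iteration $k$ receives a state $y_k\in X_s\subset\mathbb R^n$, a control $u_k\in U_s\subset\mathbb R^m$ and a duration $h_k\in\{1,\dots,D\}$. Each node stores a state and a time stamp. The tests `Valid` and `Goal` are defined in Section V.

> **Algorithm 1: Kinodynamic RRT.** Start from the single node $(\bar x_0,0)$. For $k=1,2,\dots$:
>
> 1. Select a node $(z,t)$ minimizing $\|z-y_k\|$, breaking ties arbitrarily.
> 2. Repeat $h_k$ times:
>    - If `Valid`$(z,u_k,t)$ fails, abandon iteration $k$.
>    - If `Goal`$(z,t)$ succeeds, return the plan leading to $z$, with last pair $(u_k,z)$.
>    - Set $(z,t)\leftarrow(Az+Bu_k,\,t+1)$.
> 3. Add $(z,t)$ to the tree, with the segment leading to it.

The samples are *dense* if every point of $X_s\times U_s$ is the limit of a subsequence of $(y_k,u_k)$ along which $h_k=1$.

The samples are *random* if the triples $(y_k,u_k,h_k)$ are i.i.d. and
$$\Pr[(y_k,u_k)\in O,\ h_k=1]>0 \tag{2}$$
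for every nonempty relatively open $O\subseteq X_s\times U_s$. This includes independent uniform sampling, as in [1], from bounded sets contained in the closures of their interiors.

**Remark 1.** Algorithm 1 tests a state together with the control applied at that state, as the completeness proof in [1] does. If the obstacles do not depend on the control, one may instead test the root exactly at the start and every other state as soon as it is produced, as in the pseudocode of [1]. Theorems 2 and 3 cover this order too.

## III. Problem Formulation

Consider the system and tracking controller
$$\boldsymbol x_{t+1}=A\boldsymbol x_t+B\boldsymbol u_t+G\boldsymbol w_t,\qquad \boldsymbol u_t=\bar u_t-K(\boldsymbol x_t-\bar x_t).$$
The matrix $A_{\rm cl}:=A-BK$ has spectral radius less than one. The disturbances are i.i.d. and independent of $\boldsymbol x_0$. Their law and that of $\boldsymbol x_0$ are unknown, with known bounded supports. The error $\boldsymbol e_t:=\boldsymbol x_t-\bar x_t$ obeys
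$$\boldsymbol e_{t+1}=A_{\rm cl}\boldsymbol e_t+G\boldsymbol w_t, \tag{3}$$
so its law $P_t^e$ is the same for every plan. The data are $N$ independent copies of $(\boldsymbol e_0,\dots,\boldsymbol e_H)$.

The goal $X_{\rm goal}$ and the obstacle set $X_{\rm obs}(x,u)$ may have any shape. The latter may depend on the reference pair $(x,u)$. This allows it to encode a control constraint $\boldsymbol u_t\in U$, by containing
$$\{x':u-K(x'-x)\notin U\}. \tag{4}$$
Put $\alpha:=1-p_{\rm safe}$, where $p_{\rm safe}\in(0,1)$ is the required safety level. The errors that cause a collision or a missed goal form the sets
$$C(x,u):=X_{\rm obs}(x,u)-x,\qquad C_{\rm goal}(x):=(\mathbb R^n\setminus X_{\rm goal})-x.$$

**Problem 1** (Safe Motion Planning [1]). Given the data and $\beta\in(0,1)$, find a plan that satisfies, with confidence $1-\beta$,
$$P_t^e\big(C(\bar x_t,\bar u_t)\big)<\alpha\quad(0\le t\le T),\qquad P_T^e\big(C_{\rm goal}(\bar x_T)\big)<\alpha. \tag{5}$$

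The following condition is used only for completeness.

**Assumption 1.** For every $e$, the map $(x,u)\mapsto\operatorname{dist}(e,C(x,u))$ is lower semicontinuous on $\mathbb R^n\times U_s$.

The proof of [1, Thm. 4] takes continuity of the obstacle distances for granted. Continuity is automatic for a fixed obstacle set $X_{\rm obs}=Y$ of any shape. It also holds for the union of $Y$ with (4) when $K$ has a right inverse $K^+$, because then
$$C(x,u)=(Y-x)\cup\big(\{e:-Ke\notin U\}+K^+u\big).$$
Example 1 shows that completeness can fail without Assumption 1.

*Overview of the Approach.* Section IV builds the tube, and Section V shows that a strict risk bound survives small perturbations. Section VI adapts the construction to projections of the state. Section VII states the guarantees, and Section VIII compares our argument with the original one. The Appendix contains the proofs.

## IV. Construction and Dynamics of Ambiguity Sets

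### A. Data-Driven Ambiguity Sets

**Lemma 1** (Data-Driven Radius). *Let the support of $P$ have diameter at most $\phi$ and lie within distance $R>0$ of the origin. Let $\widehat P$ be the empirical law of i.i.d. samples $\boldsymbol\xi_1,\dots,\boldsymbol\xi_N$ from $P$, and let $q$ be as in (F2). For $\beta_1,\beta_2\in(0,1)$, put $s_i:=\sqrt{\log(1/\beta_i)/(2N)}$. With probability at least $1-\beta_1-\beta_2$,*
$$\mathcal W(P,\widehat P)\le c_{n,q,N}\Big(\frac1N\sum_{i=1}^N\|\boldsymbol\xi_i\|^q+R^qs_1\Big)^{1/q}+\phi s_2 .$$

Fix times $\tau_1,\dots,\tau_J\le H$ and apply the lemma at each of them with $\beta_1+\beta_2=\beta/J$. Values of $\phi$ and $R$ follow from (3) and the known supports. By the union bound, we obtain discrete laws $\widehat P_j$ and radii $\varepsilon_j>0$ for which the event
$$\mathcal E:=\{\mathcal W(P^e_{\tau_j},\widehat P_j)\le\varepsilon_j\text{ for all }j\}$$
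has probability at least $1-\beta$.

Nothing else about these balls is used below. In particular, a center may be clustered, provided its radius is increased by the Wasserstein distance between the old and new centers.

### B. Ambiguity Dynamics

Given bounds $m_0\ge\mathbb E\|\boldsymbol e_0\|$ and $m_w\ge\mathbb E\|\boldsymbol w_0\|$, for instance bounds on $\mathcal M_p$ with $p\ge1$, define
$$f_j(t):=\varepsilon_j+m_0\|A_{\rm cl}^t-A_{\rm cl}^{\tau_j}\|+m_w\sum_{i=\min(t,\tau_j)}^{\max(t,\tau_j)-1}\|A_{\rm cl}^iG\|. \tag{6}$$
The *ambiguity tube* consists of the balls $\mathcal P_t:=\mathbb B(\widehat P_{j(t)},f_{j(t)}(t))$. In [1], $j(\tau_i)=i$, and at other times $j(t)$ minimizes $f_j(t)$. Any choice of $j(t)$ is allowed here.

**Theorem 1** (Soundness of the Tube). *On $\mathcal E$, we have $P_t^e\in\mathbb B(\widehat P_j,f_j(t))$ for all $j$ and all $t\ge0$. Each $f_j$ is bounded.*

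**Remark 2.** The radii printed in [1] use $\phi/2$ for $R$ and a moment of $\boldsymbol x_0$ for $m_0$. These are admissible choices when $\bar x_0=0$ and the supports are symmetric about the origin. In general, the estimates behind them can fail:

- For $P$ uniform on $\{0,1\}$, $N$ odd and $q$ large, the bound $\mathcal M_q(P)^q\le\frac1N\sum_i\|\boldsymbol\xi_i\|^q+(\phi/2)^qs_1$ fails with probability $1/2$.
- If $\boldsymbol x_0=0$, $\boldsymbol w_t=0$ and $\bar x_0\ne0$, the error law moves while the printed $f_j$ stays constant.

We claim soundness for the printed constants only when they are admissible.

## V. Validity Check

`Valid`$(x,u,t)$ submits the set $C(x,u)$ to a checker at time $t$, and `Goal`$(x,t)$ submits $C_{\rm goal}(x)$. The *exact checker* accepts a set $C$ at time $t$ if and only if $\rho(\mathcal P_t,C)<\alpha$.

**Lemma 2** (Worst-Case Risk). *Let $\mathcal P=\mathbb B(\sum_ia_i\delta_{\xi_i},\varepsilon)$, with finitely many distinct atoms $\xi_i$ and $\varepsilon>0$. For a set $C$, put $d_i:=\operatorname{dist}(\xi_i,C)$.*

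*(i) The risk is*
$$\rho(\mathcal P,C)=\max\Big\{\sum_ib_i:\ 0\le b_i\le a_i,\ \sum_ib_id_i\le\varepsilon\Big\}. \tag{7}$$

*(ii) If $\rho(\mathcal P,C)<\alpha$ and sets $C_k$ satisfy $\liminf_k\operatorname{dist}(\xi_i,C_k)\ge d_i$ for every $i$, then $\rho(\mathcal P,C_k)<\alpha$ for all large $k$.*

In (7), shifting weight from a farther atom to a nearer one preserves the objective and does not increase the cost. The maximum is therefore found by filling the $b_i$ in order of increasing $d_i$, which is the procedure of [1, Alg. 3].

### A. Lazy Validity Check

For each $t$, take a precomputed set $S_t$ such that
$$\rho\big(\mathbb B(\widehat P_j,r),\ \mathbb R^n\setminus S_t\big)<\alpha\quad\text{for some }j\text{ and some }r\ge f_j(t). \tag{8}$$
The confidence tube of [1, Alg. 4] has this form. The *lazy checker* accepts $C$ at time $t$ if and only if $C\cap S_t=\emptyset$.

### B. Hybrid Validity Checkers

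Both hybrids accept whatever the lazy checker accepts. After a lazy rejection, the *naive hybrid* returns the answer of the exact checker.

The *bandit checker* instead picks an arm, by a rule that plays no role here. Each arm has counters $N^{\rm succ}$ and $N^{\rm fail}$, initially $1$. The checker draws $p\sim\mathrm{Beta}(N^{\rm succ},N^{\rm fail})$. With probability $p$, it returns the exact answer and increments the corresponding counter. Otherwise it rejects. The bandit is used only for `Valid`, and `Goal` then uses the exact or naive hybrid checker.

## VI. Lower-Dimensional Ambiguity Sets

Suppose that, for matrices $M_l\in\mathbb R^{n_l\times n}$,
$$X_{\rm obs}(x,u)=\bigcup_{l=1}^LM_l^{-1}\big(Y^l_{\rm obs}(x,u)\big),\qquad X_{\rm goal}=\bigcap_{l=1}^LM_l^{-1}\big(Y^l_{\rm goal}\big),$$
where $M_l^{-1}$ denotes the preimage. Every submitted set is then a union $C=\bigcup_lM_l^{-1}(C^l)$. Here $C^l$ is $Y^l_{\rm obs}(x,u)-M_lx$ for `Valid` and $(\mathbb R^{n_l}\setminus Y^l_{\rm goal})-M_lx$ for `Goal`.

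Build a tube $(\mathcal P_{l,t})_t$ for each $M_l\boldsymbol e_t$. To do so, apply Lemma 1 in dimension $n_l$ with $\beta_1+\beta_2=\beta/(JL)$, and multiply each matrix in (6) on the left by $M_l$.

The exact checker now accepts when $\sum_l\rho(\mathcal P_{l,t},C^l)<\alpha$. The lazy checker uses sets $S_{l,t}$ satisfying (8) with $\alpha/L$ in place of $\alpha$, and accepts when $C^l\cap S_{l,t}=\emptyset$ for all $l$.

## VII. WDR-RRT Algorithm

WDR-RRT constructs the tube of Section IV and then runs Algorithm 1 with a checker from Section V.

### A. Theoretical Analysis

**Theorem 2** (Soundness). *In the setting of Section III, with the tube of Section IV, the following holds with probability at least $1-\beta$ over the data. Every plan returned with the exact, lazy, naive hybrid or bandit checker satisfies (5), whatever rules are used to sample and to select nodes.*

For completeness, the data and hence the tube are fixed.

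**Theorem 3** (Completeness). *Let Assumption 1 hold. Let $\mathcal P$ be a Wasserstein ball with discrete center and positive radius that contains $\mathcal P_t$ for every $t\ge0$. Suppose that some plan with all $(\bar x_t,\bar u_t)\in X_s\times U_s$ satisfies*
$$\rho\big(\mathcal P,C(\bar x_t,\bar u_t)\big)<\alpha\quad(0\le t\le T),\qquad\rho\big(\mathcal P,C_{\rm goal}(\bar x_T)\big)<\alpha. \tag{9}$$

*(i) With the exact or naive hybrid checker, Algorithm 1 returns a plan for every dense sample sequence.*

*(ii) With random samples and either of these checkers, the probability of returning a plan within $k$ iterations tends to $1$ as $k\to\infty$.*

*(iii) Statement (ii) also holds with the bandit checker.*

Theorems 2 and 3(ii) are the guarantees of [1, Thms. 3 and 4], with the constants of Remark 2 and with the sampling and regularity conditions of the original proof made explicit.

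**Corollary 1** (Lower-Dimensional Tubes). *Theorem 2 holds for the checkers of Section VI. So does Theorem 3, provided that each $C^l(x,u)$ satisfies Assumption 1, each tube $(\mathcal P_{l,t})_{t\ge0}$ lies in a ball $\mathcal P^l$ with discrete center and positive radius, and (9) holds with $\sum_l\rho(\mathcal P^l,C^l)$ in place of $\rho(\mathcal P,C)$.*

**Remark 3.** Corollary 1 differs from [1, Thms. 5 and 6] in two further ways. First, the lazy sets there need only have mass above $p_{\rm safe}/L$, whereas the union bound calls for $1-\alpha/L$. Second, [1, Thm. 6] assumes tube containment only for $t\le T$. A nearest node can carry a later time stamp, so we assume containment for all $t$, as [1, Thm. 4] does. We do not prove the version restricted to $t\le T$.

The proof in [1] also gives exponential decay of the failure probability, although its theorem does not state this. Theorem 3 does not need a rate, but keeping track of constants, as in [3], recovers one.

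**Proposition 1** (Rate). *In the setting of Theorem 3(ii), there is $\gamma>0$ such that the probability of no return within $k$ iterations is at most $(T+1)(1-\gamma)^{\lfloor k/(T+1)\rfloor}$.*

**Example 1** (Assumption 1 cannot be dropped). Let $A=G=1$, $B=(1\ \ 0)$, $K=B^\top$ and $\bar x_0=0$, so that $A_{\rm cl}=0$. Let $\boldsymbol x_0$ and $\boldsymbol w_t$ have law $P^*=\frac12(\delta_{-2}+\delta_2)$. Then $P_t^e=P^*$ for all $t$. Take $\alpha=0.1$ and $X_s=X_{\rm goal}=[-3,3]$, and let $X_{\rm obs}$ be the set (4) with
$$U=U_s=([-3,0]\times[-1,0])\cup([0,3]\times[0,1]).$$
With $(\tau_1,\tau_2)=(0,1)$ and $N$ large, with high probability $P^*\in\mathcal P_t\subseteq\mathcal P:=\mathbb B(P^*,0.01)$ for all $t$.

For the zero plan, the admissible errors form the interval $[-3,3]$, so every risk in (9) equals $0.01$. For a control in $U_s$ with nonzero second coordinate, they form an interval of length $3$. This interval misses an atom of $P^*$, so the risk is at least $1/2$. Under uniform sampling, almost surely every extension is rejected.

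## VIII. Evaluation

Since the planner is that of [1], we compare the proofs and report no experiments.

| Step | Proof in [1], using [2] | This paper |
|---|---|---|
| Change of the error law | Chain of convolution and pushforward inequalities | One coupling |
| Bounded radii | Jordan–Chevalley decomposition and binomial expansion | Spectral radius formula |
| Validity near the plan | Continuity of the sorted greedy formula | Limit of feasible points of (7) |
| Progress along the plan | Balls with geometrically scaled radii and a matched control tolerance | A convergent subsequence |
| Probability of success | Three per-step lower bounds and a binomial tail | Random samples are almost surely dense |

The main saving is in the last two rows. Density does not require success probabilities that are bounded below uniformly over the iterations. This is why the same proof handles the bandit checker, for which each failed exact test lowers the probability of running another.

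## IX. Conclusion

Soundness of WDR-RRT follows from concentration at finitely many times and one coupling. Under Assumption 1 and the feasibility hypothesis of Theorem 3, completeness follows from density of the samples. The induction uses the reference dynamics only through their continuity, so it may also shorten the analysis of other discrete-time tree planners that never delete nodes.

## Appendix

**Proof of Lemma 1.** Changing one sample changes $\frac1N\sum_i\|\boldsymbol\xi_i\|^q$ by at most $R^q/N$. It moves mass $1/N$ of $\widehat P$ a distance at most $\phi$, so it changes $\mathcal W(P,\widehat P)$ by at most $\phi/N$. By (F1), with probability at least $1-\beta_1-\beta_2$,
$$\mathcal M_q(P)^q\le\frac1N\sum_i\|\boldsymbol\xi_i\|^q+R^qs_1\quad\text{and}\quad\mathcal W(P,\widehat P)\le\mathbb E\,\mathcal W(P,\widehat P)+\phi s_2 .$$
Combine these bounds with (F2). ∎

**Proof of Theorem 1.** Put
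$$\boldsymbol z_t:=A_{\rm cl}^t\boldsymbol e_0+\sum_{i=0}^{t-1}A_{\rm cl}^iG\boldsymbol w_i .$$
For each $t$, this is $\boldsymbol e_t$ with $\boldsymbol w_0,\dots,\boldsymbol w_{t-1}$ taken in reverse order, so $\boldsymbol z_t\sim P_t^e$. The first $\min(t,\tau_j)$ noise terms cancel in $\boldsymbol z_t-\boldsymbol z_{\tau_j}$. Hence, on $\mathcal E$,
$$\mathcal W(P_t^e,\widehat P_j)\le\mathbb E\|\boldsymbol z_t-\boldsymbol z_{\tau_j}\|+\varepsilon_j\le f_j(t).$$
By the spectral radius formula, $\|A_{\rm cl}^i\|$ decays geometrically, so $f_j$ is bounded. ∎

**Proof of Lemma 2.** (i) If $C$ is empty, both sides vanish, so assume it is not. Given $P\in\mathcal P$, let $\pi$ be an optimal coupling of the center with $P$. The numbers $b_i:=\pi(\{\xi_i\}\times C)$ are feasible in (7) and sum to $P(C)$.

Conversely, let $b$ be feasible and let $0<\theta<1$. Move mass $\theta b_i$ from each $\xi_i$ to a point of $C$ at distance at most $d_i+(1-\theta)\varepsilon$. The total cost is at most $\theta\varepsilon+(1-\theta)\varepsilon=\varepsilon$, and the resulting law gives $C$ mass at least $\theta\sum_ib_i$. Let $\theta\to1$.

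(ii) Suppose that $\rho(\mathcal P,C_k)\ge\alpha$ for infinitely many $k$. Along a subsequence of these $k$, maximizers $b^k$ of (7) for $C_k$ converge to some $b\in\prod_i[0,a_i]$ with $\sum_ib_i\ge\alpha$. Moreover,
$$\sum_ib_id_i\le\liminf_k\sum_ib_i^k\operatorname{dist}(\xi_i,C_k)\le\varepsilon .$$
Thus $b$ is feasible for $C$, which contradicts $\rho(\mathcal P,C)<\alpha$. ∎

**Proof of Theorem 2.** Work on $\mathcal E$ and apply Theorem 1. If the exact checker accepts $C$ at time $t$, then $P_t^e(C)\le\rho(\mathcal P_t,C)<\alpha$. If the lazy checker accepts it, then $P_t^e(C)\le P_t^e(\mathbb R^n\setminus S_t)<\alpha$ by (8). A hybrid accepts only when one of these two does.

These implications hold for all $C$ and $t$ at once, so the dependence of the plan on the data is harmless. For a returned plan, every set in (5) was accepted at its own time stamp. Hence (5) holds. ∎

**Proof of Theorem 3.** (i) Suppose the algorithm never returns. Let $V_k$ be the set of node states at the start of iteration $k$, and let $v_k\in V_k$ be the selected state. Since $v_k$ is nearest to $y_k$, every $x$ satisfies
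$$\|v_k-x\|\le\operatorname{dist}(y_k,V_k)+\|y_k-x\|\le\operatorname{dist}(x,V_k)+2\|y_k-x\|. \tag{10}$$

We show by induction on $t\le T$ that $\operatorname{dist}(\bar x_t,V_k)\to0$. This holds for $t=0$ because $\bar x_0$ is the root. Assume it for $t$, and take a subsequence along which $h_k=1$ and $(y_k,u_k)\to(\bar x_t,\bar u_t)$. Along it, $v_k\to\bar x_t$ by (10). By Assumption 1, (9) and Lemma 2(ii), eventually $\rho(\mathcal P,C(v_k,u_k))<\alpha$. Since $\mathcal P$ contains the whole tube, `Valid` then succeeds whatever the time stamp of $v_k$.

If $t<T$, these iterations add the states $Av_k+Bu_k$, which converge to $\bar x_{t+1}$. The sets $V_k$ increase, so $\operatorname{dist}(\bar x_{t+1},V_k)\to0$.

If $t=T$, note that $\operatorname{dist}(\xi,C_{\rm goal}(x))=\operatorname{dist}(\xi+x,\mathbb R^n\setminus X_{\rm goal})$ is continuous in $x$. By (9) and Lemma 2(ii), `Goal` also eventually succeeds along the subsequence. The algorithm then returns, a contradiction.

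For the order of tests in Remark 1, apply Lemma 2(ii) to the new states $Av_k+Bu_k\to\bar x_{t+1}$ instead. The algorithm then returns when $t+1=T$, or at the root if $T=0$.

(ii) Fix a countable base of nonempty open sets of $X_s\times U_s$. By (2), almost surely each of them receives infinitely many samples with $h_k=1$. The samples are then dense. By (i), the number of iterations is almost surely finite, which is the claim.

(iii) After a lazy rejection, the bandit runs the exact test with conditional probability $\mathbb E\,p=N^{\rm succ}/(N^{\rm succ}+N^{\rm fail})$. Without changing the law of the run, decide this for the first `Valid` call of iteration $k$ by comparing the ratio with $r_k$. Here the $r_k$ are i.i.d. uniform on $[0,1]$ and independent of the samples.

At most $D(k-1)$ increments precede that call, so the ratio is at least $1/(2Dk)$. An iteration with $h_k=1$ and $r_k<1/(2Dk)$ therefore acts as it would with the naive hybrid. For each basic open set $O$, the events
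$$\{(y_k,u_k)\in O,\ h_k=1,\ r_k<1/(2Dk)\},\qquad k\ge1,$$
are independent, and their probabilities are a positive constant times $1/k$. By the second Borel–Cantelli lemma, infinitely many of them occur almost surely. The samples of such iterations are thus almost surely dense, and the proof of (i) applies with its subsequences chosen among them. ∎

**Proof of Corollary 1.** All $JL$ data-driven balls contain their target laws with probability at least $1-\beta$. On this event, the proof of Theorem 1 applies to each $M_l\boldsymbol z_t$. For a set $C$ accepted at time $t$, the union bound then gives
$$P_t^e(C)\le\sum_l\Pr[M_l\boldsymbol e_t\in C^l]<\alpha ,$$
which proves soundness.

For completeness, given $\sum_l\rho(\mathcal P^l,C^l)<\alpha$, choose numbers $\alpha_l>\rho(\mathcal P^l,C^l)$ with sum $\alpha$. In the proof of Theorem 3, apply Lemma 2(ii) to each $l$ with threshold $\alpha_l$. The rest of that proof is unchanged. ∎

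**Proof of Proposition 1.** By Assumption 1, (9) and Lemma 2(ii), there is $\eta>0$ with the following property. Every $(z,u)\in\mathbb R^n\times U_s$ with $\|z-\bar x_t\|\le\eta$ and $\|u-\bar u_t\|\le\eta$ passes `Valid` at every time stamp, and also passes `Goal` if $t=T$.

Put $\kappa_0:=2$, $\kappa_{t+1}:=2+\|A\|\kappa_t+\|B\|$ and $\delta:=\eta/\max_{t\le T}\kappa_t$. Call iteration $k$ a *$t$-hit* if $h_k=1$, $\|y_k-\bar x_t\|<\delta$ and $\|u_k-\bar u_t\|<\delta$. By (2), each of these $T+1$ types of hit has probability at least some $\gamma>0$.

If $\operatorname{dist}(\bar x_t,V_k)\le(\kappa_t-2)\delta$, then by (10) a $t$-hit selects a state within $\kappa_t\delta\le\eta$ of $\bar x_t$. For $t=T$, it returns a plan. For $t<T$, it returns a plan or adds a state within $(\kappa_{t+1}-2)\delta$ of $\bar x_{t+1}$. Hence hits of types $0,\dots,T$, occurring in this order, force a return.

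Take $T+1$ consecutive blocks of $\lfloor k/(T+1)\rfloor$ iterations, numbered $0,\dots,T$. Block $t$ contains no $t$-hit with probability at most $(1-\gamma)^{\lfloor k/(T+1)\rfloor}$. The union bound finishes the proof. ∎
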